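\documentclass{llncs}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsfonts,amssymb}

\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Response Prediction for Low-Regret Populations\\ from Market Shares Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A platform that changes its prices needs to know how its market will respond, and its data are often totals rather than individual choices. We study a population of agents who choose among $k$ arms with common, public costs that change adversarially. The values of the agents are fixed, hidden, and arbitrarily distributed in $[0,1]^k$. Their regret in the first $T$ rounds, averaged over the population, is at most $f(T)$. We observe only the exact share of the population on each arm. A prediction of these shares is charged the least average regret with which the population could realize it. Our main result is an algorithm with total regret at most $(1+\varepsilon)f(T)+O(k^6\,k!/(\varepsilon\pi^k))$, for any $0<\varepsilon\le1$. The additive term depends on neither the horizon nor the size of the population. Over long horizons, the quantity $k!/\pi^k$ is optimal up to a factor polynomial in $k$, even when $f=0$. The algorithm is not efficient. Assuming the Applebaum--Lovett conjecture on local pseudorandom generators, this is unavoidable: for large fixed $k$ and $f=0$, the best regret achievable in time polynomial in $T$ is $T^{1-\Theta(1/k)}$.
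\end{abstract}

\section{Introduction}

The effect of a new pricing rule in an advertising market depends on how the advertisers react to it. Replaying old bids ignores this reaction, and a small experiment may be too weak to provoke it. Alaei, Badanidiyuru, Mahdian and Yazdanbod~\cite{ABMY19} proposed to learn the reaction from past behavior. In their model, one agent with hidden values chooses among $k$ arms with changing public costs, and is only assumed to have low regret. They showed that an observer who never sees a reward can predict actions that also have low regret.

The revenue of a platform, however, is determined by many agents with different values, and it is not always possible to follow them one by one. Identities may be hidden, or only totals may be recorded. Even a single advertiser behaves like a population if it has a different private value for each impression. In these cases the observer sees the prices and the resulting \emph{market shares}, as in classical demand estimation. It has to learn an arbitrary distribution over $[0,1]^k$ instead of $k$ numbers.

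In this paper, we ask whether such a market can be predicted with no assumption on the distribution of values, on the sequence of costs, or on the algorithms of the agents beyond their regret. We keep the criterion of~\cite{ABMY19}: a prediction is good if the agents would lose little by following it. For predicted shares, this loss is the deadweight loss of forcing the market to those shares. It equals the regret of~\cite{ABMY19} when there is one agent.

One might expect a curse of dimensionality. The population acts like one agent with a concave utility on a simplex, and concave functions in high dimension are hard to learn. We show that the answer depends on the computing power of the observer. The following statements are for agents who play optimally. The upper bounds extend to arbitrary $f$.
\begin{itemize}
\item For every $k$, the total regret can be kept \emph{bounded}, uniformly over all populations and all horizons (Theorem~\ref{thm:main}).
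\item The best such bound is between $\Omega(k^{-5}\,k!/\pi^k)$ and $O(k^{6}\,k!/\pi^k)$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). It would be linear in $k$ if the agents were observed individually. If the values of different arms are independent across the population, it is $O(k^{3/2})$ (Corollary~\ref{cor:product}).
\item For fixed $k$, regret $O(T^{1-1/(k+1)})$ is achievable in time polynomial in $T$. Under the Applebaum--Lovett conjecture, and for large $k$, polynomial time cannot do better than $T^{1-O(1/k)}$ (Theorems~\ref{thm:fast} and~\ref{thm:hard}).
\end{itemize}
When few agents are close to indifferent, low regret also means that the shares and the revenue are predicted accurately (Theorem~\ref{thm:shares}).

The bound $k!/\pi^k$ comes from a connection with the discrepancy of boxes. The agents who prefer a given arm form an orthant in $k-1$ dimensions. Revealing the values one binary digit at a time splits the surplus of the population into layers. Layer $j$ has height $2^{-j}$ and is made of orthants on a grid of side about $2^j$. Such orthants have factorization norm about $(j\ln2/\pi)^{k-1}$. We show that the price of learning a layer is essentially its height times this norm. The sum over $j$ is a Gamma integral, and the hardest instances come from its largest term.

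\section{Related Work}

Our starting point is~\cite{ABMY19}, which proves a regret bound of $O(k^4(f(T)+1)\log T)$ and a lower bound of $\Omega(k)$ for one agent, and asks about richer settings. The use of low regret in place of equilibrium as a basis for inference goes back to~\cite{NST15}. The single-agent problem is a case of online inverse linear optimization~\cite{BPS17,GGK21}, where optimal horizon-independent bounds are now known~\cite{Sak26a,GGL26,Sak26b}. In particular, the bound of Sakaue~\cite{Sak26b} gives regret $f(T)+O(k+\sqrt{kf(T)})$ for one agent, in polynomial time. These results need a utility that is linear in finitely many unknown parameters, and the value of a share vector to a population is not of this form.

The closest work to our algorithm is on learning from demonstrations. Joshi et al.~\cite{JLB25} handle finite classes of reward functions by a multiplicative update that favors the hypotheses under which the learner did worse than the demonstrator. Dewasurendra~\cite{Dew26} runs such a vote at all scales at once, and bounds the regret by an entropy integral. Algorithm~\ref{alg} is a variant of this scheme, and we do not claim the scheme as new. Our contribution to the upper bound is that the entropy integral of the class of all populations is finite, with a nearly sharp estimate. The standard estimates do not show this for $k\ge3$. Convexity gives entropy of order $\varepsilon^{-(k-1)/2}$~\cite{Bro76}, and sampling agents gives roughly $\varepsilon^{-2}$.

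In economics, a population of this kind is an additive random utility model~\cite{McF81}. Identification from market shares is studied in~\cite{BH14}, and the link with optimal transport is developed in~\cite{GS22}. We are not aware of an earlier regret bound for this model that is independent of both the horizon and the population for every $k$.

From discrepancy theory we borrow the approach of Matou\v{s}ek, Nikolov and Talwar~\cite{MNT20}. They treat orthants as tensor powers of a triangular matrix, and pass from the trace norm to a large subdeterminant. The factorization of the triangular matrix that we use appears in private counting~\cite{FHU23}. Our hardness result uses Goldreich's generator~\cite{Gol00}, following its use for supervised learning by Daniely and Vardi~\cite{DV21}.

\section{Model}

There are $k\ge2$ arms. An agent has a vector $v\in[0,1]^k$ of expected rewards. A \emph{population} is a probability distribution $\mu$ of such vectors. It may describe finitely many agents of any sizes, or a continuum. At step $t$ a cost vector $c^t\in\R^k$ is announced, and every agent plays an arm. An agent who plays arm $i$ has regret $\max_j(v_j-c^t_j)-(v_i-c^t_i)$. Let $ar_t$ be the average of this regret over the population. We assume only that $\sum_{t\le T}ar_t\le f(T)$. In particular, the agents may be learning their own values, and may break ties in any way.

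Let $\Delta$ be the set of distributions on the arms, and let $a^t\in\Delta$ record the share of the population on each arm at step $t$. The algorithm does not know $\mu$. It sees $c^1,\dots,c^t$ and $a^1,\dots,a^{t-1}$, and outputs a prediction $p^t\in\Delta$.

An \emph{assignment with shares $q$} is a joint distribution of $(v,i)$ with $v\sim\mu$ and $i\sim q$. Define
\[
\ell_\mu(c,q)=\min\ \E\big[\max_j(v_j-c_j)-(v_i-c_i)\big],
\]
where the minimum is over the assignments with shares $q$. The regret of the algorithm at step $t$ is $pr_t=\ell_\mu(c^t,p^t)$. The actual play is an assignment with shares $a^t$, so $\ell_\mu(c^t,a^t)\le ar_t$.

The \emph{surplus function} of $\mu$ is $\phi_\mu(c)=\E_{v\sim\mu}\max_i(v_i-c_i)$. Let $U_\mu(q)$ be the maximum of $\E v_i$ over the assignments with shares $q$. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^k$ and $\TV$ for total variation distance. Hidden constants are absolute, except in Section~\ref{sec:time}, where $k$ is fixed.

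\begin{lemma}\label{lem:basic}
The following hold for all populations $\mu,\nu$, costs $c$, and $q,q'\in\Delta$.
\begin{enumerate}
\item[(a)] $\ell_\mu(c,q)=\phi_\mu(c)-U_\mu(q)+c\cdot q$, and $|U_\mu(q)-U_\mu(q')|\le\TV(q,q')$.
\item[(b)] $|\ell_\mu(c,q)-\ell_\nu(c,q)|\le2\|\phi_\mu-\phi_\nu\|_\infty$.
\item[(c)] Suppose that at costs $c$ a mass $m$ of agents prefers arm $i$ to every other arm by at least $\delta$, and all other agents prefer some arm to $i$ by at least $\delta$. Then $\ell_\mu(c,q)\ge\delta|q_i-m|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity in (a) restates the definition. One can turn shares $q$ into $q'$ by reassigning a mass $\TV(q,q')$ of agents, which gives the inequality.

For (b), Kantorovich duality~\cite[Theorem 5.10]{Vil09} gives $U_\mu(q)=\inf_{b\in\R^k}\{\phi_\mu(b)+b\cdot q\}$. By (a), it remains to check that the supremum of $|\phi_\mu-\phi_\nu|$ over $\R^k$ equals its supremum over $[0,1]^k$. Adding a constant to all costs does not change $\phi_\mu-\phi_\nu$, so we may take $\min_ic_i=0$. Lowering the costs above $1$ to $1$ then changes neither function.

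For (c), any assignment with shares $q$ puts a mass of at least $|q_i-m|$ on arms where the regret is at least $\delta$.\qed
\end{proof}

\section{Prediction Algorithm}

The algorithm cannot compute its own regret, because it does not know $\mu$. Instead, it keeps a weighted family of tests. Each test measures one layer of the regret under one guess of the population. The algorithm predicts the shares that do best on the tests, and raises the weight of every test on which the agents did better.

Let $\mathcal P$ be a class of populations known to contain $\mu$. Unless we say otherwise, it is the class of all populations. For $j\ge1$, let $N_j\subseteq\mathcal P$ be a smallest set such that every $\mu\in\mathcal P$ has a $\nu\in N_j$ with $\|\phi_\mu-\phi_\nu\|_\infty\le2^{-j-1}$. These sets are finite by Lemma~\ref{lem:entropy} below. A \emph{chain} of length $j\ge1$ is a sequence $\tau=(\nu_1,\dots,\nu_j)\in N_1\times\dots\times N_j$. Let $\tau^-$ be $\tau$ without its last element, and define the following functions of $(c,q)$:
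\[
\underline\ell_\tau=\max\{0,\ \ell_{\nu_1}-2^{-1},\dots,\ \ell_{\nu_j}-2^{-j}\},\qquad
g_\tau=\min\{1,\ 2^{j-2}(\underline\ell_\tau-\underline\ell_{\tau^-})\}.
\]
Here $\underline\ell_\emptyset=0$. The test $g_\tau$ takes values in $[0,1]$ and is continuous in $q$.

\begin{algorithm}[h]
\SetAlgoNoLine
\KwIn{a rate $0<\eta\le1/2$}
$w_\tau\gets2^{-j}/(|N_1|\cdots|N_j|)$ for every $j\ge1$ and every chain $\tau$ of length $j$\;
\For{$t=1,2,\dots$}{
 $\Delta^t\gets$ the share vectors supported on the arms $i$ with $c^t_i\le1+\min_lc^t_l$\;
 predict a minimizer $p^t$ of $\sum_\tau w_\tau g_\tau(c^t,q)$ over $q\in\Delta^t$\;
 observe $a^t$, and move the shares of the other arms to a cheapest arm to get $\bar a^t\in\Delta^t$\;
 $w_\tau\gets w_\tau\big(1+\eta\,(g_\tau(c^t,p^t)-g_\tau(c^t,\bar a^t))\big)$ for every $\tau$\;
}
\caption{Predicting market shares}\label{alg}
\end{algorithm}

The total weight starts at $1$, and the choice of $p^t$ ensures that it never increases. Hence the series being minimized converges uniformly, and a minimizer exists. The algorithm is deterministic and uses neither $f$ nor $T$. We regard it as a prediction rule with unlimited computation, and return to running time in Section~\ref{sec:time}.

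\subsection{Regret Analysis}

The main step toward Theorem~\ref{thm:main} is to show that there are few surplus functions. For a set $\mathcal F$ of functions, let $H(\mathcal F,\varepsilon)$ be the natural logarithm of the least number of balls of radius $\varepsilon$ in the supremum norm that cover $\mathcal F$. The centers are arbitrary. Let
\[
I(\mathcal F)=\int_0^\infty H(\mathcal F,\varepsilon)\,d\varepsilon,\qquad
\Phi_{\mathcal P}=\{\phi_\mu:\mu\in\mathcal P\}.
\]

\begin{lemma}\label{lem:entropy}
If $\mathcal P$ is the class of all populations, then $I(\Phi_{\mathcal P})=O(k^6\,k!/\pi^k)$.
\end{lemma}
\begin{proof}
For $j\ge0$, let $v^{(j)}$ be $v$ with each coordinate rounded down to a multiple of $2^{-j}$, and let $v^{(-1)}=0$. Define
\[
D_j(v,c)=\max_i(v^{(j)}_i-c_i)-\max_i(v^{(j-1)}_i-c_i)\in[0,2^{-j}].
\]
Let $\mathcal F_j$ be the set of functions $c\mapsto\E_{v\sim\mu}D_j(v,c)$ on $[0,1]^k$, as $\mu$ varies. Then
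\begin{equation}\label{eq:layers}
\phi_\mu(c)=-\min_ic_i+\sum_{j\ge0}\E_{v\sim\mu}D_j(v,c).
\end{equation}
We bound $I(\mathcal F_j)$ through three claims. Fix $j$, and let $h=2^{-j}$, $G=\{0,h,\dots,1\}^k$, $M=|G|$ and $x_j=5+j\ln2$. Note that $D_j(v,c)$ depends on $v$ only through $v^{(j)}\in G$.

\begin{clm}\label{cl:grid}
An $\varepsilon$-cover of the restrictions of $\mathcal F_j$ to $G$ extends to an $\varepsilon$-cover of $\mathcal F_j$.
\end{clm}
\begin{proof}
For $c\in[0,1]^k$ and $\theta$ uniform in $[0,1)$, define $c^\theta\in G$ by $c^\theta_i=-h\lfloor\theta-c_i/h\rfloor$. For $u\in G$,
\[
\E_\theta\max_i(u_i-c^\theta_i)=\E_\theta\ h\big\lfloor\theta+\max_i(u_i-c_i)/h\big\rfloor=\max_i(u_i-c_i).
\]
So every $F\in\mathcal F_j$ satisfies $F(c)=\E_\theta F(c^\theta)$. Extend the centers of the cover by the same formula.\qed
\end{proof}

\begin{clm}\label{cl:factor}
There are Euclidean vectors $X_v$ and $Y_c$, for $v,c\in G$, such that $D_j(v,c)=\langle X_v,Y_c\rangle$ and
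\[
\max_v\|X_v\|_2\cdot\max_c\|Y_c\|_2\le\Gamma_j:=2^{-j}k\,(x_j/\pi)^{k-1}.
\]
\end{clm}
\begin{proof}
Change $v^{(j-1)}$ into $v^{(j)}$ one coordinate at a time. Let $u^i$ be the vector just before coordinate $i$ is changed, and let $b_ih$ be the increase, where $b_i\in\{0,1\}$. All utilities are multiples of $h$. Thus raising coordinate $i$ by $h$ raises the maximum by $h$ if arm $i$ was optimal, and leaves it unchanged otherwise. Therefore,
\begin{equation}\label{eq:orthant}
D_j(v,c)=h\sum_{i=1}^kb_i\prod_{l\ne i}\one[u^i_i-u^i_l\ge c_i-c_l].
\end{equation}
After a shift and a rescaling, each indicator compares two numbers $s,s'\in\{0,\dots,n\}$, where $n=2^{j+1}$.

Let $\alpha_m=\binom{2m}{m}4^{-m}$ be the Taylor coefficients of $(1-z)^{-1/2}$, with $\alpha_m=0$ for $m<0$. Squaring the series shows that
\[
\one[s\ge s']=\sum_{m=0}^n\alpha_{s-m}\,\alpha_{m-s'}.
\]
This is an inner product of a vector that depends on $s$ and one that depends on $s'$. Since $\alpha_m^2\le1/(\pi m)$ for $m\ge1$, both have squared norm at most $1+(1+\ln n)/\pi\le x_j/\pi$. In~\eqref{eq:orthant}, take tensor products over $l$ and a direct sum over $i$, and put the factors $hb_i$ into $X_v$.\qed
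\end{proof}

\begin{clm}\label{cl:sudakov}
$H(\mathcal F_j,\varepsilon)=O(\Gamma_j\ln(2M)/\varepsilon)$ for every $\varepsilon>0$.
\end{clm}
\begin{proof}
We use the Sudakov inequality and its dual~\cite[Section 3.3]{LT91}. Let $Z$ be a standard Gaussian vector and $\delta>0$. The first states that a bounded set $K$ can be covered by $\exp(O((\E\sup_{x\in K}\langle Z,x\rangle/\delta)^2))$ Euclidean balls of radius $\delta$. The second states that, for any seminorm $|\cdot|$, a Euclidean ball of radius $\delta$ can be covered by $\exp(O((\delta\,\E|Z|/\varepsilon)^2))$ balls of radius $\varepsilon$ in that seminorm.

Let $K$ be the convex hull of the vectors $X_v$, and let $|x|=\max_{c\in G}|\langle x,Y_c\rangle|$. By Claims~\ref{cl:grid} and~\ref{cl:factor}, it suffices to cover $K$ in this seminorm. Let $A=\max_v\|X_v\|_2$ and $B=\max_c\|Y_c\|_2$. Both expectations above are expected maxima of at most $2M$ Gaussians, so they are $O(A\sqrt{\ln(2M)})$ and $O(B\sqrt{\ln(2M)})$. Composing the two covers gives
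\[
H(\mathcal F_j,\varepsilon)=O\big((A^2/\delta^2+\delta^2B^2/\varepsilon^2)\ln(2M)\big).
\]
Now take $\delta^2=\varepsilon A/B$.\qed
\end{proof}

For $\varepsilon\ge h$, the ball around $0$ covers $\mathcal F_j$. For $h/M\le\varepsilon\le h$ we use Claim~\ref{cl:sudakov}. For $\varepsilon\le h/M$, rounding the $M$ values on $G$ gives $H(\mathcal F_j,\varepsilon)\le M\ln(2h/\varepsilon)$, whose integral over this range is $h(1+\ln(2M))$. Since $h\le\Gamma_j$ and $\ln(2M)\le kx_j$, we get
\[
I(\mathcal F_j)=O\big(\Gamma_j\ln^2(2M)\big)=O\big(k^3\pi^{-k}x_j^{k+1}e^{-x_j}\big).
\]

Finally, let $\omega_j=1/((j+1)(j+2))$, so that $\sum_{j\ge0}\omega_j=1$. Cover each $\mathcal F_j$ at radius $\omega_j\varepsilon$, using the single center $0$ for all large $j$. By~\eqref{eq:layers}, $H(\Phi_{\mathcal P},\varepsilon)\le\sum_jH(\mathcal F_j,\omega_j\varepsilon)$. Hence
\[
I(\Phi_{\mathcal P})\le\sum_{j\ge0}\frac{I(\mathcal F_j)}{\omega_j}=O\Big(k^3\pi^{-k}\sum_{j\ge0}x_j^{k+3}e^{-x_j}\Big).
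\]
On $[x_j,x_{j+1}]$, the function $x^{k+3}e^{-x}$ is at least half its value at $x_j$. So the last sum is at most $\frac2{\ln2}\int_0^\infty x^{k+3}e^{-x}dx=O((k+3)!)$, which proves Lemma~\ref{lem:entropy}.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $\mu\in\mathcal P$, every sequence of costs and every $T$, Algorithm~\ref{alg} satisfies
\[
\sum_{t\le T}pr_t\le(1+4\eta)f(T)+\frac R\eta,\qquad\text{where }R=16+128\,I(\Phi_{\mathcal P}).
\]
For the class of all populations, $R=O(k^6\,k!/\pi^k)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(b), we can choose $\nu_j\in N_j$ with $|\ell_{\nu_j}-\ell_\mu|\le2^{-j}$ everywhere. Let $\tau_j=(\nu_1,\dots,\nu_j)$. At any point $(c^t,q)$ with $q\in\Delta^t$ we have $\ell_\mu\le2$, and so
\[
\ell_\mu-2^{1-j}\le\underline\ell_{\tau_j}\le\ell_\mu\qquad\text{for all }j\ge0.
\]
Thus $\underline\ell_{\tau_j}-\underline\ell_{\tau_{j-1}}\le2^{2-j}$, and the truncation at $1$ in $g_{\tau_j}$ has no effect. Telescoping gives
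\begin{equation}\label{eq:tile}
\ell_\mu(c^t,q)=\sum_{j\ge1}2^{2-j}g_{\tau_j}(c^t,q)\qquad\text{for }q\in\Delta^t.
\end{equation}

Let $P_j=\sum_{t\le T}g_{\tau_j}(c^t,p^t)$ and $A_j=\sum_{t\le T}g_{\tau_j}(c^t,\bar a^t)$. The weight of $\tau_j$ starts at $e^{-L_j}$, where $L_j=j\ln2+\sum_{i\le j}\ln|N_i|$, and it never exceeds $1$. We have $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, and $(x-y)^2\le x+y$ for $x,y\in[0,1]$. Therefore $\eta(P_j-A_j)-\eta^2(P_j+A_j)\le L_j$, that is,
\[
(1-\eta)P_j\le(1+\eta)A_j+L_j/\eta.
\]
Every agent prefers a cheapest arm to an arm that costs over $1$ more. Hence $\ell_\mu(c^t,\bar a^t)\le\ell_\mu(c^t,a^t)\le ar_t$. Multiplying by $2^{2-j}$ and summing with~\eqref{eq:tile}, we get
\[
(1-\eta)\sum_{t\le T}pr_t\le(1+\eta)f(T)+\frac4\eta\sum_{j\ge1}2^{-j}L_j.
\]
Picking one population from each ball of a cover shows that $\ln|N_i|\le H(\Phi_{\mathcal P},2^{-i-2})$. Since $H$ is nonincreasing in the radius,
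\[
\sum_{j\ge1}2^{-j}L_j=2\ln2+2\sum_{i\ge1}2^{-i}\ln|N_i|\le2+16\,I(\Phi_{\mathcal P}).
\]
Dividing by $1-\eta\ge1/2$ proves the inequality. Lemma~\ref{lem:entropy} gives the bound on $R$.\qed
\end{proof}

If $f(T)$ is known, tuning $\eta$ gives regret $f(T)+O(R+\sqrt{Rf(T)})$. The next corollary shows that a large $R$ is caused by correlation between the values of different arms.

\begin{corollary}\label{cor:product}
If $\mathcal P$ is the class of product distributions on $[0,1]^k$, then Theorem~\ref{thm:main} holds with $R=O(k^{3/2})$.
\end{corollary}
\begin{proof}
Let $\psi_i(s)=\E\max(v_i,s)$. This function is constant for $s\le0$ and equals $s$ for $s\ge1$. Conditioning on the other coordinates shows that changing the $i$th marginal changes $\phi_\mu$ by at most the supremum over $[0,1]$ of the change in $\psi_i$. On $[0,1]$, each $\psi_i$ is convex, $1$-Lipschitz and bounded by $1$. Such functions have entropy $O(\varepsilon^{-1/2})$~\cite{Bro76}. Approximating each marginal to accuracy $\varepsilon/k$ gives $H(\Phi_{\mathcal P},\varepsilon)=O(k\sqrt{k/\varepsilon})$. Also, $H(\Phi_{\mathcal P},1)=0$.\qed
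\end{proof}

\subsection{Bounding the error in shares and revenue}

Agents who are indifferent between two arms can split between them in any way, so the shares themselves cannot always be predicted. They can be if near-ties are rare. Let $\beta_t(\delta)$ be the mass of agents whose two best arms at step $t$ differ in utility by less than $\delta$. Let $Q_T=(2+4\eta)f(T)+R/\eta$.

\begin{theorem}\label{thm:shares}
If $\beta_t(\delta)=0$ for some $\delta>0$ and all $t$, then Algorithm~\ref{alg} satisfies $\sum_{t\le T}\TV(p^t,a^t)\le Q_T/\delta$. If instead $\beta_t(\delta)\le L\delta$ for all $\delta>0$ and all $t$, then $\sum_{t\le T}\TV(p^t,a^t)^2\le8LQ_T$.
\end{theorem}
\begin{proof}
Let $o^t$ be the shares when every agent plays an optimal arm. By Markov's inequality, applied to a best assignment with shares $q$,
\[
\TV(q,o^t)\le\beta_t(\delta)+\ell_\mu(c^t,q)/\delta.
\]
In the second case, optimizing $\delta$ gives $\TV(q,o^t)^2\le4L\,\ell_\mu(c^t,q)$. Apply these bounds to $q=p^t$ and $q=a^t$, and use the triangle inequality and Theorem~\ref{thm:main}.\qed
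\end{proof}

For costs in $[0,1]^k$, the error in revenue $|c^t\cdot p^t-c^t\cdot a^t|$ is at most $\TV(p^t,a^t)$, so it obeys the same bounds.

\section{Lower bound}

The coefficient of $f(T)$ cannot be less than $1$. Take zero costs and identical agents who value exactly one of the first two arms at $1$, and all others at $0$. If the agents split evenly between these two arms, their regret is $1/2$ per step and they reveal nothing. On average over the two cases, any algorithm loses at least as much.

We now show that the additive term is also nearly optimal. The argument uses optimal agents and a sequence of costs that is fixed in advance.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and every randomized algorithm, there is an instance with $f=0$ and $T\le e^{O(k^2)}$ on which the expected regret is $\Omega(k^{-5}\,k!/\pi^k)$. There is also an instance with $f=0$ and $T=2^{k-1}$ on which it is $\Omega(T^{0.16})$.
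\end{theorem}

The second statement rules out every bound that is polynomial in $k$ and $\log T$.

\begin{proof}
Let $d=k-1$ and $n\ge2$. For $x,y\in\{0,\dots,n-1\}^d$, define a type and a cost vector by
\[
v(x)=\Big(\frac{x_1}n,\dots,\frac{x_d}n,0\Big),\qquad
c(y)=\Big(\frac{y_1+1/2}n,\dots,\frac{y_d+1/2}n,0\Big).
\]
We also use an extra type $(1,\dots,1,0)$. At costs $c(y)$, type $v(x)$ chooses arm $k$ if and only if $x\le y$ in every coordinate, and the extra type never does. Lemma~\ref{lem:basic}(c) applies to arm $k$ with $\delta=1/(2n)$.

Let $M=n^d$, and let $A$ be the $M\times M$ matrix $A_{yx}=\one[x\le y]$. It is the $d$th tensor power of the $n\times n$ lower triangular matrix of ones. The singular values of the latter are $1/(2\sin\frac{(2m-1)\pi}{4n+2})$ for $m=1,\dots,n$ (see~\cite{MNT20}). Let $\lambda_n$ be their average. Then $\lambda_2=\sqrt5/2$, and
\begin{equation}\label{eq:lambda}
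\lambda_n\ge\frac{2n+1}{\pi n}\sum_{m=1}^n\frac1{2m-1}\ge\frac{\ln n}\pi.
\end{equation}

\begin{clm}\label{cl:det}
For some $r\ge1$, the matrix $A$ has an $r\times r$ submatrix $B$ with $|\det B|^{1/r}\ge\lambda_n^d/(e(1+\ln M))$.
\end{clm}
\begin{proof}
The singular values $\sigma_1\ge\dots\ge\sigma_M$ of $A$ sum to $M\lambda_n^d$. So $r\sigma_r\ge M\lambda_n^d/(1+\ln M)$ for some $r$. By the Cauchy--Binet formula, the sum of the squares of the $r\times r$ minors of $A$ is the $r$th elementary symmetric polynomial in the $\sigma_m^2$. This is at least $\sigma_r^{2r}$. There are $\binom Mr^2\le(eM/r)^{2r}$ minors, so one of them has absolute value at least $(r\sigma_r/(eM))^r$.\qed
\end{proof}

Index the coordinates of $\xi\in[-1,1]^r$ by the columns $x$ of $B$. The population $\mu_\xi$ gives mass $(1+\xi_x)/(2r)$ to $v(x)$, and the remaining mass to the extra type. Agents play optimally and break ties toward the lowest index. The shares at costs $c(y)$ are then an affine function of $\xi$. Let the $k\times r$ matrix $K_y$ be its linear part. If $y$ indexes a row $u_y$ of $B$, then the last row of $K_y$ is $u_y/(2r)$.

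We choose the costs greedily. Let $W_0=\{0\}\subseteq\R^r$. For $t=1,\dots,r$, let $u_{y^t}$ be a row of $B$ farthest from $W_{t-1}$, and let $\rho_t$ be its Euclidean distance from $W_{t-1}$. Set $c^t=c(y^t)$, and let $W_t$ be the span of $W_{t-1}$ and the rows of $K_{y^t}$. These costs do not depend on $\xi$. The observations before step $t$ depend on $\xi$ only through its projection on $W_{t-1}$. Let $S=\sum_{t\le r}\rho_t$.

\begin{clm}\label{cl:greedy}
$|\det B|^{1/r}\le13kS/r$.
\end{clm}
\begin{proof}
The distances $\rho_t$ are nonincreasing, so $\rho_t\le S/t$. Fix $m\le r$ and let $t=\lceil m/(2k)\rceil$. Then $\dim W_{t-1}\le k(t-1)<m/2$. Projecting the rows of $B$ on $W_{t-1}$ gives a matrix of rank less than $m/2$, at squared Frobenius distance at most $r\rho_t^2$ from $B$. By the Eckart--Young theorem,
\[
\frac m2\,\sigma_m(B)^2\le r\rho_t^2\le r\Big(\frac{2kS}m\Big)^2.
\]
Thus $\sigma_m(B)\le\sqrt{8r}\,kS\,m^{-3/2}$. Take the geometric mean over $m$, and use $(r!)^{1/r}\ge r/e$ and $\sqrt8\,e^{3/2}<13$.\qed
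\end{proof}

Now draw $\xi$ from the density $g(\xi)=\prod_x\cos^2(\pi\xi_x/2)$ on $[-1,1]^r$, the prior commonly used with the van Trees inequality.

\begin{clm}\label{cl:error}
If $Y$ is any function of $a^1,\dots,a^{t-1}$, then $\E|\langle u_{y^t},\xi\rangle-Y|\ge\rho_t/(8\pi)$.
\end{clm}
\begin{proof}
Assume $\rho_t>0$. Let $\theta$ be a unit vector orthogonal to $W_{t-1}$ with $\langle u_{y^t},\theta\rangle=\rho_t$. Extended by zero, $g$ is continuously differentiable on $\R^r$. The partial derivatives of $\ln g$ are $-\pi\tan(\pi\xi_x/2)$. They are independent, with mean $0$ and variance $\pi^2$. By the Cauchy--Schwarz inequality, $\int|\partial_\theta g|\le\pi$. Hence translating a set by $\theta/\pi$ changes its probability by at most $1/2$.

Let $E$ be the set of $\xi\in[-1,1]^r$ with $|\langle u_{y^t},\xi\rangle-Y|<\rho_t/(2\pi)$. Two points of the cube that differ by $\theta/\pi$ give the same $Y$, while their inner products with $u_{y^t}$ differ by $\rho_t/\pi$. So $E$ and $E+\theta/\pi$ are disjoint. This gives $2\Pr[E]-1/2\le1$, and therefore $\Pr[\xi\notin E]\ge1/4$.\qed
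\end{proof}

The share of arm $k$ at step $t$ is a known constant plus $\langle u_{y^t},\xi\rangle/(2r)$. Fix the random bits of the algorithm. Lemma~\ref{lem:basic}(c) and Claims~\ref{cl:det}--\ref{cl:error} give
\begin{equation}\label{eq:lower}
\E\sum_{t\le r}pr_t\ge\frac1{2n}\cdot\frac1{2r}\cdot\frac S{8\pi}=\Omega\Big(\frac{\lambda_n^d}{k^2\,n\ln n}\Big).
\end{equation}
Averaging over the random bits, some fixed $\xi$ forces this expected regret within $r\le n^d$ steps.

For the first statement, take $n=\lceil e^d\rceil$. By~\eqref{eq:lambda}, the bound~\eqref{eq:lower} is $\Omega(k^{-3}(d/(\pi e))^d)$. This is $\Omega(k^{-9/2}\,k!/\pi^k)$ by Stirling's formula. For the second statement, take $n=2$ and note that $\log_2(\sqrt5/2)>0.16$.\qed
\end{proof}

\section{Polynomial-time prediction}\label{sec:time}

In this section $k$ is fixed, and hidden constants may depend on it. The algorithm is given $T$ and must run in time polynomial in $T$ and the length of its input. We first apply the gradient method of~\cite{BPS17} to a grid of share vectors. This uses nothing about $U_\mu$ except that it is bounded and Lipschitz.

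\begin{theorem}\label{thm:fast}
There is a polynomial-time algorithm with regret at most $f(T)+O(T^{1-1/(k+1)})$.
\end{theorem}
\begin{proof}
Let $m=\lceil T^{1/(k+1)}\rceil$ and $Q=\{q\in\Delta:mq\in\mathbb Z^k\}$, so that $|Q|\le(m+1)^{k-1}$. Round the entries of $a^t$ down to multiples of $1/m$, and give the remainder to a cheapest arm. By Lemma~\ref{lem:basic}(a), the result $\tilde a^t\in Q$ satisfies $\ell_\mu(c^t,\tilde a^t)\le ar_t+k/m$.

Start with $z^1=0\in\R^Q$. At step $t$, predict a maximizer $p^t$ of $z^t(q)/m-c^t\cdot q$ over $q\in Q$. Obtain $z^{t+1}$ by adding $1$ at $\tilde a^t$ and subtracting $1$ at $p^t$. Then
\[
m\,c^t\cdot(p^t-\tilde a^t)\le z^t(p^t)-z^t(\tilde a^t)\le1+\tfrac12\big(\|z^t\|_2^2-\|z^{t+1}\|_2^2\big).
\]
Write $Z=\|z^{T+1}\|_2$. We also have $\sum_t(U_\mu(\tilde a^t)-U_\mu(p^t))=\sum_{q\in Q}U_\mu(q)z^{T+1}(q)\le\sqrt{|Q|}\,Z$. Therefore,
\[
\sum_{t\le T}\big(pr_t-\ell_\mu(c^t,\tilde a^t)\big)\le\frac Tm-\frac{Z^2}{2m}+\sqrt{|Q|}\,Z\le\frac Tm+\frac{m|Q|}2.
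\]
Each of $kT/m$, $T/m$ and $m|Q|$ is $O(T^{k/(k+1)})$.\qed
\end{proof}

We show that efficient algorithms cannot do much better, under a cryptographic assumption. Let $s\ge3$ be an integer and $P:\{0,1\}^d\to\{0,1\}$. Let $S_1,\dots,S_{n^s}$ be independent, uniformly random $d$-tuples of distinct elements of $[n]$. Consider two ways to label them: by $b_t=P(x_{S_t})$ for one uniformly random $x\in\{0,1\}^n$, or by independent fair bits $b_t$. We call $P$ \emph{$s$-secure} if every randomized polynomial-time algorithm distinguishes the two labeled samples with advantage at most $1/3$ for all large $n$.

The local pseudorandom generator assumption of~\cite{DV21} implies that an $s$-secure predicate exists for every $s$. The conjecture of Applebaum and Lovett~\cite{AL16} on the XOR-MAJ predicate, as stated in~\cite[Section 2.2]{DV21}, gives one with $d=41s+1$.

\begin{theorem}\label{thm:hard}
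Suppose that there is an $s$-secure predicate on $d$ bits, and let $k\ge d+2$. Then no randomized polynomial-time algorithm has worst-case expected regret $o(T^{1-2/s})$ over the instances with $f=0$.
\end{theorem}

Under the first assumption, the best exponent achievable in polynomial time therefore tends to $1$ as $k$ grows. Under the conjecture, we can take $s=\lfloor(k-3)/41\rfloor$ for large $k$. Together with Theorem~\ref{thm:fast}, this shows that the best exponent is $1-\Theta(1/k)$.

\begin{proof}
A secure predicate is not constant. After reordering its inputs, there is $z=(z_2,\dots,z_d)$ with $P(0,z)\ne P(1,z)$. We hide a string $x\in\{0,1\}^n$ in a population, so that the shares reveal only values of $P$, while good predictions reveal $x$.

Name the arms $0,1,\dots,d+1$. Any further arms have zero values and costs, and are never played. Let $h=1/(4n+2)$. For $i\in[d]$ and $y\in[n]$, a \emph{signal agent} at position $(i,y)$ with offset $o\in\{-1,0,1\}$ values arm $i$ at $\frac12+(2y+o)h$, arm $0$ at $\frac12$, and all other arms at $0$. A \emph{masking agent} is defined in the same way, with offset $0$ and with arm $d+1$ in place of arm $0$. The population has $N=(4d-1)n$ agents of equal mass:
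\begin{itemize}
\item At each $(1,y)$ there is one signal agent. Its offset is $-1$ if $P(x_y,z)=1$, and $+1$ otherwise.
\item At each $(i,y)$ with $i\ge2$ there are two signal agents. Their offsets are $-1$ and $+1$ if $x_y=z_i$, and both are $0$ otherwise.
\item At each position there are two masking agents.
\end{itemize}
For a tuple $S=(y_1,\dots,y_d)$, let $c(S)$ charge $2y_ih$ for each arm $i\in[d]$, and nothing for the other arms. Call $S$ \emph{clean} if $x_{y_i}=z_i$ for all $i\ge2$.

\begin{clm}\label{cl:mask}
There are share vectors $a(S,b)$, for $b\in\{0,1\}$, that can be computed in polynomial time without $x$, such that the agents can realize $a(S,P(x_S))$ with zero regret at costs $c(S)$. Moreover, $a_0(S,1)-a_0(S,0)=1/N$.
\end{clm}
\begin{proof}
An agent at $(i,y)$ with $y>y_i$ plays arm $i$. If $y<y_i$, a signal agent plays arm $0$ and a masking agent plays arm $d+1$. These counts do not depend on $x$.

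It remains to place the $4d-1$ agents at the positions $(i,y_i)$. There, a signal agent plays arm $0$ if its offset is $-1$, plays arm $i$ if its offset is $+1$, and is indifferent between the two otherwise. If every indifferent pair splits evenly, then $d-1+P(x_{y_1},z)$ of these signal agents play arm $0$. For clean $S$, this number equals $d-1+P(x_S)$. Otherwise there is an indifferent pair, and moving at most one of its members makes the number $d-1+P(x_S)$.

The masking agents at $(i,y_i)$ are indifferent between arms $i$ and $d+1$. They split so that exactly two agents at this position play arm $i$. In total, $d-1+P(x_S)$ of the $4d-1$ agents play arm $0$, two play each arm in $[d]$, and the rest play arm $d+1$.\qed
\end{proof}

Let $T=n^s$, and suppose that an algorithm has expected regret $o(T^{1-2/s})=o(T/n^2)$. We build a distinguisher. Given $(S_t,b_t)_{t\le T}$, run the algorithm on costs $c(S_t)$ and shares $a(S_t,b_t)$, and reject if it exceeds its time bound.

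At each step $t$, also form a guess $\hat x^t$ as follows. For every $y$ that is not among the last $d-1$ entries of $S_t$, let $S'$ be $S_t$ with its first entry replaced by $y$. Run a copy of the algorithm, from its state before step $t$, on costs $c(S')$. Let $\hat b$ be a bit for which $a_0(S',\hat b)$ is closest to the predicted share of arm $0$. Define $\hat x^t_y$ by $P(\hat x^t_y,z)=\hat b$. Set the other $d-1$ coordinates of $\hat x^t$ to $0$. Accept if some guess $\hat x$ satisfies $P(\hat x_{S_t})=b_t$ for at least $3T/4$ values of $t$.

If the labels are fair bits, Hoeffding's inequality and a union bound over all strings show that we accept with probability at most $2^ne^{-T/8}=o(1)$.

Now suppose that $b_t=P(x_{S_t})$. With probability $1-o(1)$, the string $x$ has at least $n/3$ zeros and $n/3$ ones. Fix such an $x$. By Claim~\ref{cl:mask}, the simulated instance has $f=0$. For large $n$, the tuples are independently clean with probability at least $4^{1-d}$. So at least $4^{-d}T$ of them are clean with probability $1-o(1)$.

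Let $e_t$ be the fraction of the indices $y$ tried at step $t$ with $\hat x^t_y\ne x_y$. If $S_t$ is clean, then so is every $S'$, and Lemma~\ref{lem:basic}(c) applies to arm $0$ with $\delta=h$. A copy that gives a wrong bit therefore has regret at least $h/(2N)$. Given the past and the last $d-1$ entries of $S_t$, the first entry is uniform among the indices tried. Hence the real run at step $t$ is distributed as a uniformly random copy, and
\[
\E\sum_{t:\ S_t\text{ clean}}e_t\le\frac{2N}h\,\E\sum_{t\le T}pr_t=o(T).
\]
By Markov's inequality, with probability $1-o(1)$ some clean step has $e_t\le1/(16d)$. For large $n$, its guess differs from $x$ in at most $n/(8d)$ coordinates.

A fixed string this close to $x$ gets each label wrong with probability at most $1/8$. By Hoeffding's inequality, except with probability $2^ne^{-T/32}$, every such string gets at least $3T/4$ labels right. Thus we accept with probability $1-o(1)$, which contradicts the security of $P$.\qed
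\end{proof}

\section{Conclusion}

Exact market shares suffice to predict any population of low-regret agents who face common costs. Beyond a multiple of their own regret, which can be made arbitrarily close to $1$, the observer pays an amount that does not grow with the horizon or the population. For optimal agents, this amount is $k!/\pi^k$ up to polynomial factors. If local pseudorandom generators of every polynomial stretch exist, then for large $k$ the regret of a polynomial-time observer is nearly linear in $T$.

Some questions remain. We have not determined the polynomial factor in $k$, or whether the term $\sqrt{Rf(T)}$ is tight. Our hard instances for efficient algorithms use many arms and carefully chosen tie-breaking, so bounded regret may be efficiently achievable for small $k$ or for agents who break ties by a fixed rule. It would also be useful to find the optimal rates when the shares are only sampled.

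\end{document}
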